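# Minimax-Optimal Policy Adaptation on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent holds $M$ candidate MDPs, each with its own controller, and must adapt to the true one along a single trajectory of length $H$. Suppose that a wrong action costs at most $d$ and that one-step prediction errors separate the true model from the others by $c^2$. For bounded noise, Zhang, Qu and Nakahira proved regret $O(dc^{-2}\sqrt{H\log M})$, and a standard likelihood argument gives $O(dc^{-2}\log M)$. With no additional assumption, we achieve $O(dc^{-2}\sqrt{\log M})$. We also determine the minimax regret, up to universal constants, jointly in $H$, $M$, $d$, $c$ and the noise level. Exponential weights, maximum likelihood and posterior sampling provably miss this rate.**

## I. INTRODUCTION

A robot trained for several payloads or terrains may be deployed without being told which one it faces. It must then find the right controller while it operates, with no resets. Switching control addresses this problem with an emphasis on stability [2], [3].

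Zhang, Qu and Nakahira [1] studied reward maximization when the environment is one of $M$ known Markov decision processes (MDPs). They run exponential weights on a one-step prediction error and prove the regret bound

$$\frac{2d}{c^2}(5+4C+C^2)\sqrt{H\log M},\tag{1}$$

where $C$ bounds the reward noise.

The dependence on $H$ can be removed by known methods. For fixed $C$, a union bound shows that maximum likelihood has regret $O(dc^{-2}\log M)$. To our knowledge this is the best horizon-free guarantee that existing techniques provide, and we take it as the baseline. It is natural to expect it to be optimal, because the factor $\log M$ is unavoidable for stochastic experts with a gap [4].

We show that it is not optimal. The separation condition of [1] is Euclidean, and this limits how many separated models can be statistically close to one another. The larger the set of plausible models, the more each observation must reveal.

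### A. Contribution

- We give an algorithm whose regret is $O\big(dc^{-2}(C^2+\sqrt{\log M})\big)$ for every horizon. Up to a universal constant, this improves (1) by a factor $\sqrt H$. For fixed $C$, it improves the baseline by a factor $\sqrt{\log M}$. The algorithm is not given $c$ or $d$.
- We prove a slightly sharper upper bound and a matching lower bound. Together they determine the minimax regret for all $H,M\ge2$, $d>0$, $C\ge0$ and $c\le1/4$.
- We show that rules which order the models by cumulative prediction error or by likelihood cannot improve on the baseline, whatever their learning rate.

### B. Related Work

**Learning with finitely many models.** Our setting and assumptions come from [1]. Muehlebach, He and Jordan [5] treat continuous systems under persistent excitation and obtain regret proportional to $\log H+\log M$. Chen et al. [6] and Mutti and Tamar [7] require separation at only one state-action pair. Their bounds under that weaker condition are polynomial in $M$ and grow with the horizon.

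**Online prediction and statistics.** Mourtada and Gaïffas [4] prove that anytime Hedge has regret $O(\log M/\Delta)$ for stochastic experts with gap $\Delta$, and that this is optimal. They also show that fixed-horizon tuning, which [1] uses, does not adapt to the gap.

Several of our tools are borrowed. Randomized rounding of rewards appears in [8], adding mass to a posterior is the idea of fixed share [9], and prior-weighted square-root likelihoods go back to [10]. Bayes mixtures and Fano's inequality were related to metric entropy in [11]. Our packing inequality is in the spirit of Sudakov minoration and starts from dimension-free $\ell_2$ estimation [12]. The new elements are that inequality, the rank-based update that exploits it, and the resulting tight rate.

## II. PROBLEM FORMULATION

The agent knows a library $\mathcal M$ of $M\ge2$ MDPs with common discrete state and action spaces $\mathcal S,\mathcal A$ and initial state $s_0$. Model $m$ has transitions $P^m(\cdot|s,a)$, mean rewards $r_h^m(s,a)\in[0,1]$, and a deterministic controller $\pi^m=(\pi_h^m)_h$.

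An unknown model $m^*\in\mathcal M$ generates the trajectory. At step $h=0,\dots,H-1$ the agent chooses $a_h$. It then observes $s_{h+1}\sim P^{m^*}(\cdot|s_h,a_h)$ and

$$y_h=r_h^{m^*}(s_h,a_h)+w_h,$$

where the noise $w_h$ is bounded by a known constant $C$.

Let $V_h$ and $Q_h$ be the value and action-value functions of $\pi^{m^*}$ in $m^*$, with $V_H=0$. The regret is

$$\mathcal R_H=V_0(s_0)-\mathbb E\sum_{h=0}^{H-1}r_h^{m^*}(s_h,a_h).$$

## III. NOTATION

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $\mathrm{He}(p,q)=\|\sqrt p-\sqrt q\|$ for the Hellinger distance. The divergence of the spherical scoring rule [13] is

$$G(p,q)=\Big\langle p,\ \frac p{\|p\|}-\frac q{\|q\|}\Big\rangle\in[0,1].$$

We set $\sigma=1+2C$ and $f(\epsilon)=\min\{\epsilon,\epsilon^2\}$. The constants $K,K_0,K_1,K_2,\kappa$, and those hidden by $\lesssim$ and $\gtrsim$, are positive and universal.

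## IV. ALGORITHM DESIGN

Because the noise law is unknown, we first convert each reward into a bit $b_h\sim\mathrm{Ber}((y_h+C)/\sigma)$. Given the past and $(s_h,a_h)$, the observation $o_h=(b_h,s_{h+1})$ has a known law under each model:

$$p_h^m=\mathrm{Ber}\Big(\frac{r_h^m(s_h,a_h)+C}{\sigma}\Big)\otimes P^m(\cdot|s_h,a_h).$$

Next we group the models by how well they are separated from the rest of the library.

**Definition 1:** The *separation* $c_m$ and the *level* $\ell(m)$ of model $m$ are given by

$$c_m^2=\inf_{m'\ne m,\,h,s,a}\Big[\big(r_h^m(s,a)-r_h^{m'}(s,a)\big)^2+G\big(P^m(\cdot|s,a),P^{m'}(\cdot|s,a)\big)\Big]$$

and $\ell(m)=\lceil\log_2(8\sigma^2/c_m^2)\rceil$. If $c_m=0$, we set $\ell(m)=\infty$.

Both quantities are computed offline from the library. Note that $c_m^2\le2$.

**Algorithm 1** Bayesian adaptation with rank bonuses

Choose any $\hat m_0$. Run epochs $j=0,1,\dots$ until time $H$. Epoch $j$ lasts $2n$ steps, where $n=2^j$, and uses the controller $\pi^{\hat m_j}$ throughout.

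1. Set $u(m)=1/M+\mathbf 1\{m=\hat m_j\}$ for all $m$.
2. At each of the first $n$ steps $h$:
   - Form the forecast $\bar p_h=\sum_m u(m)p_h^m\big/\sum_m u(m)$.
   - Within each level, sort the models by increasing $\mathrm{KL}(p_h^m\|\bar p_h)$, breaking ties arbitrarily. Let $R_h^m\in\{1,2,\dots\}$ be the position of $m$.
   - Observe $o_h$ and update, for all $m$,

$$u(m)\leftarrow u(m)\frac{p_h^m(o_h)}{\bar p_h(o_h)}+\mathbf 1\{\ell(m)\le j\}\frac{2^{\ell(m)}}{(nR_h^m)^2}.\tag{2}$$

3. Over the last $n$ steps, compute $L(m)=\prod_h p_h^m(o_h)$.
4. Set $\hat m_{j+1}\in\arg\max_m u(m)\sqrt{L(m)}$.

The two terms of (2) cover complementary situations. If the forecast is far from the truth, the Bayes term raises the weight of $m^*$ quickly. If the forecast is close to the truth, then few models of the same level can be closer, so $m^*$ receives a large bonus. The second half of the epoch tests the resulting weights on fresh data.

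For finite $\mathcal S$, a step costs $O(M|\mathcal S|+M\log M)$ operations. The controller changes $O(\log H)$ times.

## V. PERFORMANCE GUARANTEE

We use Assumptions 2–4 of [1], with non-strict inequalities. Their Assumption 1, on relative optimality of the controllers, is not needed.

**Assumption 1:** The $w_h$ are i.i.d., independent of all other randomness, and satisfy $\mathbb Ew_h=0$ and $|w_h|\le C$.

The next assumption limits the cost of one wrong action.

**Assumption 2:** $V_h(s)-Q_h(s,a)\le d$ for all $h,s,a$.

The last assumption is inequality (6) of [1]. It concerns only the true model, so two wrong models may be arbitrarily close.

**Assumption 3:** $c_{m^*}\ge c>0$.

The rate is governed by

$$T_*=\frac{\sigma^2}{c^2}+\frac1{c^4}\log\Big(1+c^2\sqrt{\log M}\Big)\ \le\ \frac{\sigma^2+\sqrt{\log M}}{c^2}.$$

**Theorem 1:** Under Assumptions 1–3, Algorithm 1 satisfies

$$\mathcal R_H\le\min\{H,\ dH,\ K\,d\,T_*\}.$$

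No algorithm can do better by more than a constant factor.

**Theorem 2:** Let $H,M\ge2$, $d>0$, $C\ge0$ and $0<c\le1/4$. There are a noise law and a library of $M$ finite MDPs with optimal controllers such that Assumptions 1–3 hold for every choice of $m^*$, and every algorithm has, for some $m^*$,

$$\mathcal R_H\ge\kappa\min\{H,\ dH,\ d\,T_*\}.$$

Since the controllers are optimal, these instances also satisfy Assumption 1 of [1]. For fixed $C$ and long horizons, the minimax regret is therefore $\Theta(dc^{-2}\sqrt{\log M})$ when $\log M\le c^{-4}$. For still larger libraries it grows only doubly logarithmically in $M$.

## VI. PROOF OUTLINE

The quantity $T_*$ decreases in $c$, and the algorithm does not use $c$. In proving Theorem 1 we may therefore take $c=c_{m^*}$. Put $\tau=8\sigma^2/c^2$, so that $\tau\le2^{\ell(m^*)}<2\tau$. Complete proofs are in the Appendix.

**Step 1.** We show that an accurate forecast gives the true model a small rank.

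**Lemma 1:** Let $\epsilon=\mathrm{KL}(p_h^{m^*}\|\bar p_h)$. Then

$$\log R_h^{m^*}\le K_1\Big(1+\frac{f(\epsilon)}{c^4}\Big)+\log\big(1+\sqrt{\tau\epsilon}\big).$$

**Step 2.** We track $k=\log(6/u(m^*))$, which starts at $O(\log M)$. Apart from the effect of reward noise, Lemma 1 makes $k$ fall at a rate of order $c^2\sqrt k+c^4k$. Integrating this rate gives the second term of $T_*$ and leads to the following recursion.

**Lemma 2:** Let $e_j=\mathbb P(\hat m_j\ne m^*)$. If epoch $j$ is completed and $2^j\ge K_2T_*$, then

$$e_{j+1}\le\tfrac14e_j+\exp\big(-2^j/(2\tau)\big).$$

**Step 3.** We sum over epochs. A wrong controller is used for $O(T_*)$ steps in expectation, and each such step costs at most $d$.

**Step 4.** For Theorem 2, we construct observations that hide $m^*$ for order $T_*$ steps. We embed them in an MDP that pays for correct actions only afterwards.

## VII. EXAMPLE

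We compare with the usual methods on an explicit library. The comparison is analytical, and we report no simulations.

Call a rule *score-based* if it draws $m_h$, plays $\pi^{m_h}$, and is at least as likely to draw $m$ as $m'$ whenever the cumulative loss of $m$ is no larger. The loss may be the negative log-likelihood or the prediction error of [1],

$$\big(y_h-r_h^m(s_h,a_h)\big)^2+1-\frac{P^m(s_{h+1}|s_h,a_h)}{\|P^m(\cdot|s_h,a_h)\|}.$$

This class includes exponential weights with any learning-rate schedule, maximum likelihood with uniform tie-breaking, and posterior sampling from a uniform prior.

In our library, the true model occasionally emits a uniformly random symbol from $\{1,2,3,4\}$. Each rival favors one particular sequence of these symbols. Until about $\log_4M$ symbols have appeared, some rival has guessed them all and scores at least as well as the truth.

**Proposition 1:** Let $H\ge2$, $M\ge5$, $d>0$ and $0<c\le1/4$. There is an instance satisfying Assumptions 1–3, with no reward noise, on which every score-based rule has

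$$\mathcal R_H\gtrsim\min\{H,\ dH,\ dc^{-2}\log M\}.$$

A sharper analysis or a different tuning of these rules therefore cannot yield Theorem 1.

## VIII. CONCLUSION

We determined the minimax regret of single-trajectory policy adaptation under the assumptions of [1]. It is bounded in the horizon and grows at most as $\sqrt{\log M}$. Our universal constants are large and have not been optimized. The hard instances have large state spaces and delayed rewards, so further structure such as fast mixing may allow smaller regret. The case of inexact models remains open.

## APPENDIX

We use Pinsker's inequality, data processing, the bounds $\mathrm{TV}^2\le\mathrm{He}^2\le\mathrm{KL}$, and subadditivity of $\mathrm{He}^2$ over products. We use Fano's inequality in the following form.

**(F)** If $N\ge2$ laws each have relative entropy at most $\frac16\log N$ with respect to a common law, then every test among them has average error at least $1/4$.

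Indeed, data processing gives $\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(1/N))\le\frac16\log N$ for the average success probability $s$. For $s\ge3/4$, the left side exceeds $0.13$ if $N=2$, and exceeds $\frac34\log N-0.57$ if $N\ge3$. Both values are larger than $\frac16\log N$.

### A. Proof of Lemma 1

For probability vectors $p,q$ and $v=\max\{\|p\|,\|q\|\}$, we have

$$G(p,q)\le\|p\|,\qquad v\,G(p,q)\le\|p-q\|^2\le4v\,\mathrm{He}^2(p,q).\tag{3}$$

To see this, let $\phi\in[0,\pi/2]$ be the angle between $p$ and $q$. Then $G(p,q)=\|p\|(1-\cos\phi)\le\|p\|\sin^2\phi$, while $\|p-q\|\ge v\sin\phi$. The last inequality in (3) follows from $(\sqrt{p(x)}+\sqrt{q(x)})^2\le4v$.

**Lemma 3 (packing):** Let $0<\gamma\le1$. Suppose that distributions $q_1,\dots,q_N,\bar q$ on a countable set satisfy $G(q_i,q_{i'})\ge\gamma$ for all $i\ne i'$, and $\mathrm{KL}(q_i\|\bar q)\le\epsilon$ for all $i$. Then

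$$\log N\le K_0\big(1+f(\epsilon)/\gamma^2\big).$$

*Proof:* We may assume $N\ge2$. Since $f(\gamma)=\gamma^2$, we may also assume $\epsilon\ge\gamma$. By (3),

$$\|q_i\|\ge\gamma,\qquad\|q_i-q_{i'}\|^2\ge\gamma\max\{\|q_i\|,\|q_{i'}\|\}.\tag{4}$$

If $t$ i.i.d. samples identify each member of a subfamily with error at most $1/8$, then (F) bounds the logarithm of its size by $6t\epsilon$. We construct such tests. Let $\tilde q$ be the empirical distribution of $t$ samples from a member $q$.

*Case $\epsilon\ge1$.* We have $\mathbb E\|\tilde q-q\|^2\le1/t$. By (4), the member nearest to $\tilde q$ can be wrong only if $\|\tilde q-q\|^2\ge\gamma^2/4$. By Markov's inequality, $t=\lceil32/\gamma^2\rceil$ suffices. Hence $\log N\lesssim\epsilon/\gamma^2$.

*Case $\epsilon<1$.* Since $\|q\|^{1/2}=\|\sqrt q\|_4$ and $\|\cdot\|_4\le\|\cdot\|$, each $\|q_i\|^{1/2}$ lies within $\sqrt\epsilon$ of $\|\bar q\|^{1/2}$. Split the family into at most $1+2\sqrt{\epsilon/\gamma}$ groups in which $\|q_i\|^{1/2}$ varies by at most $\sqrt\gamma$. Fix a group, and let $v\ge\gamma$ be its smallest norm. All its norms lie in $[v,4v]$.

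Put $\theta=\gamma v/(64\epsilon)$ and define $F(q)=(q-\theta)_+$ coordinatewise. The map $x\mapsto\min\{x^2,\theta\}$ is $2\sqrt\theta$-Lipschitz, and $q=F(q)+\min\{q,\theta\}$. For distinct members $q,q'$ of the group, it follows that

$$\|F(q)-F(q')\|\ge\|q-q'\|-2\sqrt\theta\,\mathrm{He}(q,q')\ge\sqrt{\gamma v}-4\sqrt{\theta\epsilon}=\tfrac12\sqrt{\gamma v}.\tag{5}$$

Take $t=\lceil2^{20}\epsilon/\gamma^2\rceil$ and $z=t\theta$, so that $z\ge8$. We claim that

$$\mathbb E\|F(\tilde q)-F(q)\|^2\le8\|q\|^2/z.\tag{6}$$

Consider a coordinate with probability $x$ and count $X\sim\mathrm{Bin}(t,x)$. If $x\ge\theta/2$, it contributes at most $x/t\le2x^2/z$, because $F$ is 1-Lipschitz. If $x<\theta/2$, it contributes

$$t^{-2}\,\mathbb E(X-z)_+^2\le t^{-2}\,\mathbb E\big[X(X-1)\mathbf 1\{X>z\}\big]\le x^2\,\mathbb P(X'>z-2),$$

where $X'\sim\mathrm{Bin}(t-2,x)$. The mean and variance of $X'$ are at most $z/2$, and $z/2-2\ge z/4$. Chebyshev's inequality bounds the last probability by $8/z$. This proves (6).

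Select the member whose image under $F$ is nearest to $F(\tilde q)$. By (5) and (6), the error probability is at most

$$\frac{16}{\gamma v}\cdot\frac{128v^2}{t\theta}=\frac{2^{17}\epsilon}{\gamma^2t}\le\frac18.$$

Therefore $\log N\le6t\epsilon+\log(1+2\sqrt{\epsilon/\gamma})\lesssim\epsilon^2/\gamma^2$. □

*Proof of Lemma 1:* The rank $R_h^{m^*}$ is at most the number of models $m$ with $\ell(m)=\ell(m^*)$ and $\mathrm{KL}(p_h^m\|\bar p_h)\le\epsilon$. Each such model has $8\sigma^2/c_m^2<2\tau$, that is, $c_m^2>c^2/2$.

Pinsker's inequality for the bit marginal places their rewards $r_h^m(s_h,a_h)$ in an interval of length $\sigma\sqrt{2\epsilon}$. Cover it by at most $1+\sqrt{\tau\epsilon}$ intervals of length $c/2$. By Definition 1, any two of these models with rewards in the same interval have transition laws with $G\ge c^2/4$, in both orders. By data processing, these laws have relative entropy at most $\epsilon$ with respect to the state marginal of $\bar p_h$. Apply Lemma 3 with $\gamma=c^2/4$ to each interval, and take $K_1=16K_0$. □

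### B. Proof of Lemma 2

Condition on the history before epoch $j$. Put $n=2^j$ and $\lambda=n/\tau$. Since $T_*\ge\tau/8$, we have $\lambda\ge K_2/8$. By choosing $K_2$ large, we may thus assume that $\lambda$ exceeds any fixed universal constant. In particular, $\ell(m^*)\le j$.

*Weights.* The total weight starts at 2, and the Bayes term in (2) preserves it. In one step the bonuses add at most

$$n^{-2}\sum_{\ell\le j}2^\ell\sum_{R\ge1}R^{-2}<4/n.$$

The total weight therefore never exceeds 6.

Let $u_i$ be the weight of $m^*$ after $i$ updates, and put $k_i=\log(6/u_i)\ge0$. These variables are bounded, because $u_i\ge(nM)^{-2}$. Update (2) reads $u_{i+1}=u_i(\Lambda+x)$, where

$$\Lambda=\frac{p_h^{m^*}(o_h)}{\bar p_h(o_h)},\qquad x=\frac{2^{\ell(m^*)}}{(nR_h^{m^*})^2u_i}.$$

Let $\mathbb E_i$ denote expectation given everything before this observation, which determines $x$. Then $\mathbb E_i[1/\Lambda]\le1$, so $e^{k_i}$ is a supermartingale. Also $\mathbb E_i\log\Lambda=\epsilon\ge0$, with $\epsilon$ as in Lemma 1. Concavity gives $\log(\Lambda+x)\ge\log(1+x)+(\log\Lambda)/(1+x)$. Hence

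$$k_i-\mathbb E_ik_{i+1}\ge\max\{\epsilon,\ \log(1+x)\}.\tag{7}$$

*Potential.* Let $A=\max\{96,32K_1\}$ and

$$\Phi(k)=\frac A{c^4}\log(1+c^2\sqrt k)+\frac{\tau k}{1+k}.$$

This function is nonnegative, increasing and concave on $[0,\infty)$. Its reciprocal derivative $\psi=1/\Phi'$ satisfies

$$\psi(k)\le\frac2A\big(c^2\sqrt k+c^4k\big),\qquad\psi(k)\le\frac{(1+k)^2}\tau.\tag{8}$$

We claim that the right side of (7) is at least $\psi(k)$ whenever $k=k_i\ge\lambda/2$. Such a $k$ exceeds any universal constant needed below.

It suffices to treat the case $\epsilon<\psi(k)$. With $z=c^2\sqrt k$, (8) gives $\epsilon\le(4/A)\max\{z,z^2\}$. Considering $z\le1$ and $z>1$ separately, we get $f(\epsilon)\le4z^2/A=4c^4k/A$. Also $\tau\epsilon\le(1+k)^2$. Lemma 1 then yields

$$\log R_h^{m^*}\le K_1+k/8+\log(2+k)\le k/4.$$

Since $2^{\ell(m^*)}\ge\tau$ and $\lambda\le2k$,

$$x\ge\frac{e^{k/2}}{6\lambda^2\tau}\ge\frac{e^{k/2}}{24k^2\tau}\ge\frac{e^{k/4}}\tau.$$

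There are two cases.

- If $\tau\le e^{k/8}$, then $\log(1+x)\ge k/8\ge12k/A\ge\psi(k)$. The last step uses (8), $c^2\le2$ and $k\ge1$.
- If $\tau>e^{k/8}$, then $\log(1+x)\ge\log(1+e^{k/8}/\tau)\ge e^{k/8}/(2\tau)\ge(1+k)^2/\tau\ge\psi(k)$.

This proves the claim. By concavity of $\Phi$, we conclude that $\mathbb E_i\Phi(k_{i+1})\le\Phi(k_i)-1$ whenever $k_i\ge\lambda/2$.

Let $\zeta$ be the first $i\in\{0,\dots,n\}$ with $k_i<\lambda/2$, and let $\zeta=\infty$ if there is none. Since $k_0\le\log(6M)\le4\log M$, optional stopping gives

$$n\,\mathbb P(\zeta=\infty)\le\mathbb E\min\{\zeta,n\}\le\Phi(k_0)\le2AT_*.$$

If $\hat m_j=m^*$, then $k_0\le\log6$ and so $\zeta=0$. For $K_2\ge8A$ we obtain

$$\mathbb P(\zeta=\infty)\le\tfrac14\mathbf 1\{\hat m_j\ne m^*\}.\tag{9}$$

*Selection.* The affinity $\sum\sqrt{pq}=1-\mathrm{He}^2(p,q)/2$ is multiplicative over products. Use $\mathrm{TV}\le\mathrm{He}$ for the bit and (3) for the next state. Assumption 3 then gives, for every $m\ne m^*$ and every step,

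$$\sum_o\sqrt{p_h^{m^*}(o)p_h^m(o)}\le\exp\Big(-\frac{(r_h^{m^*}-r_h^m)^2}{2\sigma^2}-\frac{G(P^{m^*},P^m)}8\Big)\le e^{-1/\tau}.\tag{10}$$

Conditionally on the first half of the epoch, it follows that $\mathbb E\sqrt{L(m)/L(m^*)}\le e^{-\lambda}$. By Markov's inequality and a union bound, line 4 errs with conditional probability at most

$$\sum_{m\ne m^*}\frac{u(m)}{u_n}e^{-\lambda}\le e^{k_n-\lambda}.$$

Since $e^{k_i}$ is a supermartingale, $\mathbb E[\mathbf 1\{\zeta\le n\}e^{k_n}]\le e^{\lambda/2}$. The error probability is therefore at most $\mathbb P(\zeta=\infty)+e^{-\lambda/2}$. Apply (9) and average over the earlier history. □

Inequality (10) also gives the baseline of Section I: maximum likelihood errs at step $h$ with probability at most $\min\{1,Me^{-h/\tau}\}$.

### C. Proof of Theorem 1

Since $\mathbb EQ_h(s_h,a_h)=\mathbb E[r_h^{m^*}(s_h,a_h)+V_{h+1}(s_{h+1})]$, telescoping gives the standard performance-difference identity

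$$\mathcal R_H=\sum_{h=0}^{H-1}\mathbb E\big[V_h(s_h)-Q_h(s_h,a_h)\big].$$

The bracket is at most $d$, and it vanishes when $\pi^{m^*}$ is used. Thus $\mathcal R_H\le dH$ and $\mathcal R_H\le2d\sum_j2^je_j$, where the sum runs over the epochs that start before time $H$. The bound $\mathcal R_H\le H$ holds because rewards lie in $[0,1]$.

Let $j_0$ be the least index with $2^{j_0}\ge K_2T_*$. The earlier terms sum to at most $2^{j_0}$. For $j\ge j_0$, Lemma 2 gives

$$2^{j+1}e_{j+1}\le\tfrac12\,2^je_j+2^{j+1}e^{-2^j/(2\tau)}.$$

Moreover, $\sum_j2^je^{-2^j/(2\tau)}\le2\int_0^\infty e^{-x/(2\tau)}dx=4\tau$. Summing the recursion gives $\sum_{j\ge j_0}2^je_j\le2^{j_0+1}+16\tau$. Since $2^{j_0}\le2K_2T_*$ and $\tau\le8T_*$, we conclude that $\mathcal R_H\lesssim dT_*$. □

### D. Proof of Theorem 2

A *signal* assigns to each model $m$ a base reward $\beta^m\in[0,1]$ and laws $\nu^m(\cdot|x_1,\dots,x_h)$ for the next symbol in a finite alphabet. One observation consists of $\beta^{m^*}+w_h$ and the next symbol.

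The signal is *separated* if $(\beta^m-\beta^{m'})^2+G(\nu^m,\nu^{m'})>c^2$ for all histories and all $m\ne m'$. It is *$t$-hard* if, under some prior on $m^*$, every guess of $m^*$ from $h\le t$ observations errs with probability at least $1/4$.

Every signal below has $\|\nu^m\|>c^2$. It can therefore be padded to $M$ models without losing separation, by adding models that each emit only a new symbol of their own.

**Lemma 4:** A separated $t$-hard signal on $M$ models yields a library with optimal controllers that satisfies Assumptions 2 and 3 for every $m^*$. On this library, every algorithm has regret at least $\frac1{24}\min\{H,dH,dt\}$ for some $m^*$.

*Proof:* Put $n=\min\{\lfloor t\rfloor+1,\lfloor H/2\rfloor\}$ and $\eta=\min\{d/H,1/n\}$. Let $\mathcal A=\mathcal M$. A state consists of a list of at most $n$ action-symbol pairs and a flag, both initially empty. Model $m$ behaves as follows.

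- While the list is shorter than $n$, the reward is $\beta^m$. The chosen action and a symbol drawn from $\nu^m$ are appended to the list.
- Once the list is full, it stays fixed. The reward is $\eta$ times the number of listed actions equal to $m$, and the next flag is $m$.

Rewards lie in $[0,1]$. Separation holds at states of the first kind by hypothesis. At states of the second kind, the transitions are distinct point masses, so $G=1$.

Actions do not affect the symbols, so the controller $\pi^m\equiv m$ is optimal in model $m$. One wrong action loses at most $\eta H\le d$. Finally,

$$\mathcal R_H=\eta(H-n)\sum_{h<n}\mathbb P(a_h\ne m^*).\tag{11}$$

For $h<n$, the action $a_h$ is a guess of $m^*$ from $h\le t$ observations. The prior average of (11) is thus at least $\eta Hn/8=\min\{dn,H\}/8$. The claim follows from $n\ge\min\{t,H/3\}$. □

It remains to find a separated $t$-hard signal with $t\gtrsim T_*$. Put $z=c^2\sqrt{\log M}$. We give three signals. In the last two, the base rewards and the noise are zero.

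*Signal 1: reward noise.* Suppose $C>0$. Take two models with the same constant symbol and base rewards $0$ and $2c$. Let the noise have density $g(w)=C^{-1}\cos^2(\pi w/(2C))$ on $(-C,C)$.

The function $\sqrt g$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4C^2)$. One observation therefore has $\mathrm{He}^2\le\pi^2c^2/C^2$. After $h\le t_1:=C^2/(4\pi^2c^2)$ observations, the total variation is at most $1/2$. The signal is $t_1$-hard.

*Signal 2: a binary code.* Let $N\le M$ be the largest integer with $J:=\lceil8\log N\rceil\le1/(25c^4)$. Since $c\le1/4$, we have $N\ge2$. By Hoeffding's inequality, a Hamming ball of radius $J/4$ covers at most a fraction $e^{-J/8}$ of $\{\pm1\}^J$. Greedy selection thus gives $N$ words $\omega$ at pairwise distance at least $J/4$.

Put $\delta^2=5c^2\sqrt J\le1$. Model $\omega$ emits i.i.d. symbols with law

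$$\nu^\omega(i,b)=\frac{1+\delta b\,\omega_i}{2J},\qquad 1\le i\le J,\quad b=\pm1.$$

These laws have a common norm, at most $J^{-1/2}$, and pairwise squared distances at least $\delta^2/(2J)$. Hence

$$G(\nu^\omega,\nu^{\omega'})=\frac{\|\nu^\omega-\nu^{\omega'}\|^2}{2\|\nu^\omega\|}\ge\frac{\delta^2}{4\sqrt J}>c^2.$$

Each law has $\chi^2$-divergence $\delta^2$ from the uniform law, and so relative entropy at most $\delta^2$. By (F), the signal is $t_2$-hard with

$$t_2=\frac{\log N}{6\delta^2}\gtrsim\frac{\sqrt{\log N}}{c^2}.$$

If $N<M$, maximality gives $1/(25c^4)<\lceil8\log(N+1)\rceil\le20\log N$. In all cases, then, $t_2\gtrsim c^{-4}\min\{z,1\}$ and $t_2\gtrsim c^{-2}$.

*Signal 3: repeated encoding.* Suppose $z\ge1$, and put $J=\lfloor1/(5c^4)\rfloor\ge51$. Given a history, let $\mathcal C$ be the set of models that assign it positive probability. Each model outside $\mathcal C$ emits a symbol of its own.

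If $\mathcal C$ is nonempty, put $B=\lceil4|\mathcal C|^{2/J}\rceil\le5|\mathcal C|^{2/J}$. A Hamming ball of radius $J/2$ in $\{1,\dots,B\}^J$ has at most $2^JB^{J/2}$ points. Greedy selection gives at least $(B/4)^{J/2}\ge|\mathcal C|$ words at pairwise distance at least $J/2$. Assign a different word $\omega$ to each model in $\mathcal C$. That model emits $(i,\omega_i)$, with $i$ uniform on $\{1,\dots,J\}$. Every ordered pair of models has $G\ge1/(2\sqrt J)>c^2$.

Under the uniform prior, the posterior after $h$ symbols is uniform on the current set $\mathcal C_h$. Given the next index $i$, this set splits into at most $B$ cells, and $\mathcal C_{h+1}$ is the cell containing $m^*$. The conditional mean of $|\mathcal C_h|/|\mathcal C_{h+1}|$ is therefore at most $B$. Consequently

$$\xi_h=(1-2/J)\log|\mathcal C_h|-\log|\mathcal C_{h+1}|$$

satisfies $\mathbb Ee^{\xi_h}\le5$, and so $\mathbb E(\xi_h)_+\le\mathbb E\log(1+e^{\xi_h})\le\log6<2$. Unrolling the recursion gives

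$$\log|\mathcal C_h|\ge(1-2/J)^h\log M-W_h,\qquad W_h=\sum_{i<h}(1-2/J)^{h-1-i}(\xi_i)_+,$$

where $\mathbb EW_h\le J$.

Let $t_3=\frac J4\log\frac{\log M}{2J}$. Since $1-2/J\ge e^{-4/J}$, we have $(1-2/J)^h\log M\ge2J$ for all $h\le t_3$. By Markov's inequality, $|\mathcal C_h|\ge2$ with probability at least $1/2$. The signal is therefore $t_3$-hard, and

$$t_3\ge\tfrac J4\log(5z^2/2)\gtrsim c^{-4}\log(1+z).$$

Signals 1 and 2 together account for the term $\sigma^2/c^2$ of $T_*$. The term $c^{-4}\log(1+z)$ is covered by Signal 2 if $z<1$, and by Signal 3 if $z\ge1$. The hardest applicable signal thus has $t\gtrsim T_*$, and Lemma 4 completes the proof. □

### E. Proof of Proposition 1

Let $k=\lfloor\log_4(M-1)\rfloor$ and $\alpha=5c^2$. We define a signal with zero base rewards and zero noise. It has a true model and one rival for each $\omega\in\{1,2,3,4\}^k$.

With probability $1-\alpha$, each of these models emits a uniform symbol from a common set of $B$ blanks. Otherwise it emits a *mark*:

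- The true model's mark is uniform on $\{1,2,3,4\}$.
- The $i$-th mark of rival $\omega$ equals $\omega_{\min\{i,k\}}$ with probability $1/3$. It equals each of four symbols private to $\omega$ with probability $1/6$.

As $B\to\infty$, the norm of the true law tends to $\alpha/2$, and the norm of each rival law tends to $\alpha\sqrt2/3$. The limiting cosine between the laws of any two models is at most $1/2$. Each limiting value of $G$ is thus at least $\alpha\sqrt2/6>c^2$. Fix $B$ large enough that the signal is separated. Pad it to $M$ models, and apply the construction of Lemma 4 with $t=k/(2\alpha)$.

For $h\le t$, Markov's inequality shows that at most $k$ marks have appeared with probability at least $1/2$. On that event, some rival matches all the marks. It has assigned every observed symbol at least the true probability, and its laws have smaller norm than the true law. Its cumulative loss of either kind is therefore no larger than that of $m^*$, so a score-based rule draws $m^*$ with probability at most $1/2$.

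Hence $\mathbb P(a_h\ne m^*)\ge1/4$ for all $h<n$. By (11),

$$\mathcal R_H\ge\frac1{24}\min\Big\{H,\ dH,\ \frac{dk}{10c^2}\Big\}.$$

Since $k\gtrsim\log M$, the proposition follows. □
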